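# Private Stochastic Convex Optimization Does Not Need Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic convex optimization has minimax excess risk $\Theta\big(1/\sqrt n+\sqrt{d\log(1/\delta)}/(\varepsilon n)\big)$. For non-smooth problems, existing algorithms reach this rate by assuming that *every individual loss is convex*. Non-private learning does not need this assumption, and unbiased corrections for label noise violate it. When only the population risk is convex, the standard private guarantee has an extra term $d^{1/4}/\sqrt n$. In this work, we show that this term can be removed. We propose a *reweighted gradient estimator*, which splits the data into pools with geometrically increasing privacy budgets and reweights each pool online to agree with the previous one. It estimates adaptively chosen population gradients with average squared error $\mathcal O(\log^2 n/n)$, in any dimension. As a result, a polynomial-time private algorithm attains excess risk
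$$\mathcal O\left(\frac{\log(2\min\{d,n\})}{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\right)$$
for Lipschitz losses that may be non-convex and non-smooth. This determines the minimax rate up to one logarithmic factor in the statistical term. The guarantee extends to strongly convex risks, monotone variational inequalities, and learning from noisy labels.

## 1 Introduction

Learning systems are routinely trained on medical, financial and behavioral records. Differential privacy [1] limits what a trained model reveals about any one record, and stochastic convex optimization (SCO) is the basic model in which its cost is studied. For $G$-Lipschitz convex losses on a domain of diameter $D$ in $\mathbb R^d$, this cost is known. In the usual parameter range, the minimax excess risk of $(\varepsilon,\delta)$-private learning from $n$ samples is [2, 3, 4]
$$
\Theta\left(GD\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\right\}\right). \tag{1}
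$$

Every analysis we know that attains (1) for non-smooth problems uses the convexity of each individual loss [4, 5, 6, 7]. Without privacy, one pass of stochastic gradient descent needs only a convex *population* risk [8]. The distinction matters in weakly supervised learning. Unbiased corrections for noisy labels [9, 10] or missing negative labels [11] subtract one convex loss from another, so in general they are convex only in expectation.

Two kinds of guarantees survive in this setting. Single-pass methods based on gradient differences [12, 13] nearly attain (1), provided that every loss is smooth with a constant of order $G/D$. Without smoothness, tree aggregation [14] and the generalization property of privacy [15, 16] leave a term of order at least $d^{1/4}/\sqrt n$. To our knowledge, it has remained open whether non-convex individual losses make private SCO polynomially harder.

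In this work, we show that they do not. We first locate the difficulty. Noisy gradient descent reuses every sample, so its gradients are biased estimates of the population gradient. This bias can be as large as the privacy budget (Proposition 3.1).

To remove the bias, we propose a *reweighted gradient estimator*. The data are split into logarithmically many pools. The first pool is released with so much noise that it can hardly be overfit. Each later pool has twice the budget of its predecessor, and adjusts its sample weights by comparing the two releases. We prove that each pool adds only $\mathcal O(1/m)$ to the average squared error, where $m$ is the pool size. The last pool therefore has both little noise and little bias. For example, when $d=n$ and $\varepsilon=1$, the excess risk bound improves from $\tilde{\mathcal O}(n^{-1/4})$ to $\tilde{\mathcal O}(n^{-1/2})$.

Our contributions are the following:

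- We give a private estimator for adaptively chosen vector queries. Its average squared error, before the final noise is added, is $\mathcal O(\log^2 n/n)$ (Proposition 4.1).
- We determine the minimax rate of private SCO under population convexity, up to one logarithmic factor. The privacy term is optimal up to a constant (Theorem 4.2).
- We obtain corresponding guarantees for strongly convex risks, noisy labels, and monotone variational inequalities (Theorem 4.4 and Section 5).

## 2 Preliminary

**Stochastic convex optimization.** Let $S=(z_1,\dots,z_n)$, with $n\ge2$, be drawn i.i.d. from an unknown distribution $P$ on $\mathcal Z$. Let $\mathcal W\subset\mathbb R^d$ be closed and convex, with diameter at most $D$ and Euclidean projection $\Pi$. The goal is to minimize a population risk $F:\mathcal W\to\mathbb R$ with minimizer $w^*$. The learner can evaluate a measurable map $g:\mathcal W\times\mathcal Z\to\mathbb R^d$ that satisfies two assumptions.

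**Assumption 2.1.** $\|g(w,z)\|\le G$ for all $w$ and $z$.

**Assumption 2.2.** $F$ is convex, and $\mathbb E_{z\sim P}\,g(w,z)$ is a subgradient of $F$ at every $w\in\mathcal W$.

The main example is $F=\mathbb E f(\cdot,z)$ and $g=\nabla f$, with no convexity required of $f(\cdot,z)$. Appendix B covers Lipschitz losses that are not differentiable.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P\{\mathcal A(S)\in E\}\le e^{\varepsilon}\,\mathbb P\{\mathcal A(S')\in E\}+\delta$$
for all events $E$ and all datasets $S,S'$ that differ in one entry. Our privacy guarantees hold for all datasets and do not use Assumption 2.2.

**Adaptive queries.** In round $t=1,\dots,T$, an analyst chooses a query $q_t:\mathcal Z\to\mathbb R^d$ with $\|q_t(z)\|\le1$. The choice may depend on $P$, on independent random coins, and on all earlier releases. The target is $\mu_t=\int q_t\,dP$. A mechanism computes a hidden estimate $a_t$ with $\|a_t\|\le2$, and releases $y_t=a_t+\xi_t$ with fresh noise $\xi_t\sim\mathcal N(0,\sigma^2I_d)$. We measure its *estimation error* by
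$$
\mathrm{Err}(T)=\frac1T\sum_{t=1}^T\mathbb E\|a_t-\mu_t\|^2 .
$$

Noisy gradient descent is one such analyst. It starts from a fixed $w_1\in\mathcal W$ and uses
$$
q_t=\frac{g(w_t,\cdot)}{G},\qquad w_{t+1}=\Pi(w_t-\eta y_t),\qquad \eta=\frac{D}{B\sqrt T},\qquad B^2=4+d\sigma^2 . \tag{2}
$$
Its output is $\bar w=\frac1T\sum_tw_t$. By convexity and Lemma D.4,
$$
\mathbb E F(\bar w)-F(w^*)\le GD\left(\frac{2B}{\sqrt T}+\sqrt{\mathrm{Err}(T)}\right). \tag{3}
$$

## 3 The impact of sample reuse on noisy gradient descent

The standard mechanism uses the empirical mean:
$$
a_t=\frac1n\sum_{i=1}^nq_t(z_i),\qquad \sigma=\frac{4\sqrt T}{n\gamma}. \tag{4}
$$
We call $\gamma$ the *budget*. A budget of order $\varepsilon/\sqrt{\log(1/\delta)}$ gives $(\varepsilon,\delta)$-privacy. The same quantity governs how much the mechanism overfits.

**Proposition 3.1.** Let $0<\gamma\le1/5$. Against every analyst, mechanism (4) satisfies
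$$\mathrm{Err}(T)\le \frac{11}n+8\gamma^2 .$$
If $d\ge n$ and $T$ is even, there are a distribution and an analyst for which $\mathrm{Err}(T)\ge\gamma^2/800$.

**Interpretation.** Appendix C.1 gives the proof, which uses standard arguments from adaptive data analysis. With $T=n$, the bound (3) is of order
$$GD\left(\frac1{\sqrt n}+\gamma+\frac{\sqrt d}{\gamma n}\right).$$
The budget appears in two competing terms:

- The noise term $\sqrt d/(\gamma n)$ matches the privacy term of (1) only when the full budget is used.
- The bias term $\gamma$ matches the statistical term only when $\gamma$ is of order $1/\sqrt n$.

Their sum is at least $2d^{1/4}/\sqrt n$. For convex losses, algorithmic stability bypasses the bias term. Without convexity, we instead change the estimator.

## 4 Method

### 4.1 Reweighted gradient estimator

A pool of samples with a small budget gives nearly unbiased releases. Their noise has norm about $\sigma\sqrt d$, which makes them poor descent directions. However, the inner product of a release with a single gradient $q_t(z)$ has noise of size only $\sigma$. Such inner products suffice to decide whether a sample in another pool should gain or lose weight.

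Given a budget $\gamma$, set
$$
J=\max\{0,\lceil\log_2(\gamma\sqrt n)\rceil\},\qquad m=\left\lfloor\frac{n}{2(J+1)}\right\rfloor .
$$
Split $\{1,\dots,n\}$ into fixed pools $I_0,\dots,I_J$ of sizes $m_0=\dots=m_{J-1}=m$ and $m_J=n-Jm\ge n/2$. Define
$$
\gamma_j=2^{j-J}\gamma,\qquad \sigma_j=\frac{4\sqrt T}{m_j\gamma_j},\qquad \kappa_j=\frac{m\gamma_j^2}{4T}.
$$

Each pool has a score function $v_t^j:\mathcal Z\to\mathbb R$, with $v_1^j\equiv0$, and a weight function
$$u_t^j(z)=\min\{2,\max\{0,1+v_t^j(z)\}\}.$$
In round $t$, every pool releases its weighted mean with independent noise:
$$
a_t^j=\frac1{m_j}\sum_{i\in I_j}u_t^j(z_i)\,q_t(z_i),\qquad y_t^j=a_t^j+\xi_t^j,\qquad \xi_t^j\sim\mathcal N(0,\sigma_j^2I_d). \tag{5}
$$
Pool $0$ keeps $v_t^0\equiv0$. Each pool $j\ge1$ updates its score by
$$
v_{t+1}^j(z)=v_t^j(z)+\kappa_j\,\big\langle q_t(z),\ y_t^{j-1}-y_t^j\big\rangle . \tag{6}
$$
The query is answered by the last pool, so $a_t=a_t^J$, $y_t=y_t^J$ and $\sigma=\sigma_J$. An implementation stores one score for each sample.

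**Proposition 4.1.** Let $0<\gamma\le1/(5\sqrt{\ln(6n)})$ and $T\ge\gamma^2n$. Against every analyst, the estimator (5)–(6) has two properties:

1. For every $\delta\in(0,1)$, the sequence of all releases is $\big(\gamma^2/2+\gamma\sqrt{2\ln(1/\delta)},\ \delta\big)$-private.
2. $\mathrm{Err}(T)\le144(J+1)^2/n$.

**Proof Sketch.** The full proof is in Appendix C.2. The weight of a sample depends only on that sample and on earlier releases, so privacy follows by composition.

For accuracy, write $e_t^j=a_t^j-\mu_t$, and let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(v_t^j)=u_t^j$. Consider the potential
$$
\Psi_t=\mathbb E\Bigg[\frac1{m_j}\sum_{i\in I_j}\phi\big(v_t^j(z_i)\big)-\int v_t^j\,dP\Bigg].
$$
We show that
$$
-2\gamma_j^2\ \overset{(a)}{\le}\ \Psi_{T+1}\ \overset{(b)}{\le}\ \frac{\kappa_j}2\sum_{t=1}^T\mathbb E\big[\|e_t^{j-1}\|^2-\|e_t^j\|^2\big]+\frac{\kappa_j^2T}{2}(\sigma_{j-1}^2+\sigma_j^2).
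$$
Part (b) is a telescoping sum. Part (a) applies the privacy of pool $j$ to a single function, its final score. Together they show that pool $j$ adds at most $36/m$ to the average squared error. Pool $0$ has error $\mathcal O(1/m)$ because $\gamma_0\le1/\sqrt n$.

### 4.2 Convergence with a convex population risk

We now run gradient descent (2) with the reweighted estimator, using
$$
T=n,\qquad \gamma=\min\left\{\frac{\varepsilon}{5\sqrt{\ln(6/\delta)}},\ \sqrt{\frac dn}\right\}. \tag{7}
$$

**Theorem 4.2.** Let $0<\varepsilon\le1$ and $0<\delta\le1/n$. Under Assumption 2.1, this algorithm is $(\varepsilon,\delta)$-private. If Assumption 2.2 also holds, then $\mathbb E F(\bar w)-F(w^*)\le GD\,\mathcal R$, where
$$
\mathcal R=\frac{44+6\log_2\min\{d,n\}}{\sqrt n}+\frac{80\sqrt{d\ln(6/\delta)}}{\varepsilon n}.
$$
The algorithm uses $n^2$ evaluations of $g$, $n$ projections, and $\mathcal O(n^2d)$ further operations.

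**Proof Sketch.** The last pool holds at least half of the data, so its noise is at most twice that of mechanism (4). Proposition 4.1 bounds the estimation error. Substituting both bounds into (3) gives the result (see Appendix C.3).

**Remark 4.3.** Convex losses are a special case of our setting, so the lower bound in (1) applies. Theorem 4.2 is therefore minimax optimal up to the factor $\log(2\min\{d,n\})$ in its first term. It is optimal up to a constant whenever $d\log(1/\delta)\ge\varepsilon^2n\log^2n$.

### 4.3 Convergence with a strongly convex population risk

Because Proposition 4.1 controls squared errors, it also gives fast rates. Suppose that $F$ is $\lambda$-strongly convex. We keep (7) and the queries in (2), and use
$$
w_{t+1}=\Pi\left(w_t-\frac{4G}{\lambda(t+1)}\,y_t\right),\qquad \hat w=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t .
$$

**Theorem 4.4.** Under the conditions of Theorem 4.2, this algorithm is $(\varepsilon,\delta)$-private and satisfies
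$$
\mathbb E F(\hat w)-F(w^*)=\mathcal O\left(\frac{G^2}{\lambda}\left[\frac{\log^2(2\min\{d,n\})}{n}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\right]\right).
$$

The proof is in Appendix C.4.

## 5 Applications

Both results below use the algorithm and parameter range of Theorem 4.2. They are proved in Appendix C.5.

**Private learning from noisy labels.** Let $\ell(w;x,c)$ be a convex loss for each class $c\in\{1,\dots,K\}$, with subgradients $\partial\ell$ of norm at most $G$. Given $(x,c)$, the learner observes the label $\tilde c$ with probability $M_{c\tilde c}$, where $M$ is known and invertible. The backward correction [9, 10] uses
$$
g\big(w,(x,\tilde c)\big)=\sum_{c=1}^K(M^{-1})_{\tilde cc}\ \partial\ell(w;x,c).
$$
Let $\|M^{-1}\|_\infty$ denote the largest absolute row sum of $M^{-1}$.

**Corollary 5.1.** From $n$ noisy examples, an $(\varepsilon,\delta)$-private algorithm achieves expected excess risk at most $\|M^{-1}\|_\infty GD\,\mathcal R$ on the clean distribution. If each label is replaced by a uniformly random one with probability $\rho<1$, then $\|M^{-1}\|_\infty\le(1+\rho)/(1-\rho)$.

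Thus a fixed noise level costs at most a logarithmic factor, for every convex Lipschitz loss.

**Monotone variational inequalities.** Our analysis does not require $g$ to be a gradient. Let $H(w)=\mathbb E\,g(w,z)$, and replace Assumption 2.2 by the condition $\langle H(w)-H(w'),w-w'\rangle\ge0$ for all $w,w'\in\mathcal W$.

**Corollary 5.2.** The output satisfies $\mathbb E\sup_{w\in\mathcal W}\langle H(w),\bar w-w\rangle\le GD\,\mathcal R$.

The supremum is inside the expectation, as in the strong gap studied for convex-concave losses in [17]. The individual maps $g(\cdot,z)$ need not be monotone or continuous.

## 6 Conclusion

We studied private stochastic optimization when convexity holds only for the population risk. Reusing samples biases the standard gradient estimates by an amount that can be proportional to the privacy budget. The reweighted estimator reduces this bias to the level of sampling error, up to a logarithm, at a constant cost in noise. Private SCO therefore has nearly the same minimax rate with or without convex individual losses.

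**Limitation.** We do not know whether the logarithmic factor is necessary. Our guarantees hold in expectation and in Euclidean geometry. The algorithm also uses $n^2$ gradient evaluations, which we have not tried to reduce.

## A Related work

**Private stochastic convex optimization.** The rate (1) was first attained in [4]. Later work improved the running time [5], analyzed non-smooth gradient descent directly [6], used log-concave sampling [7], and allowed heavy-tailed gradients [18]. Population convexity was studied without privacy in [19]. The closest private results are the single-pass methods [12, 13, 14] discussed in Section 1, and the use of privacy to control the generalization of gradients in [20]. Section 3 follows the latter approach.

**Adaptive data analysis.** The connection between privacy and generalization was developed in [15, 16], with variance-dependent bounds in [21]. Lemmas D.2 and D.3 are arguments of this type. The reusable holdout [15] checks a training set against a better protected sample. Our estimator uses the protected sample to reweight the training set, and repeats this over a sequence of budgets.

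**Reweighting.** Updating weights to match noisy answers is the idea behind private multiplicative weights [22], which maintains a public distribution on the data domain. Our weights are placed on private samples, and are bounded to keep the sensitivity small. Matching a family of tests by a bounded reweighting is the theme of the dense model theorem [23]. The potential $\Psi_t$ is a clipped version of a standard objective for density-ratio estimation [24, 25].

## B Additional results: non-differentiable losses

Suppose only that each $f(\cdot,z)$ is $G$-Lipschitz on $\mathcal W$ and that $F=\mathbb E f(\cdot,z)$ is convex. Working in the affine hull of $\mathcal W$, we may assume that $\mathcal W$ contains an open ball.

Fix $r\in(0,1)$. In round $t$, the analyst draws $U_t$ uniformly from this ball and sets $x_t=(1-r)w_t+rU_t$. It queries $q_t(z)=\nabla f(x_t,z)/G$, with value $0$ where the gradient does not exist.

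By Rademacher's theorem and Fubini's theorem, for almost every $x$, the function $f(\cdot,z)$ is differentiable at $x$ for $P$-almost every $z$. At such a point, dominated convergence gives $\nabla F(x)=\mathbb E\nabla f(x,z)$. Since $x_t$ has a density, $G\mu_t=\nabla F(x_t)$ almost surely. As $\|x_t-w_t\|\le rD$,
$$
F(w_t)-F(w^*)\le G\langle\mu_t,w_t-w^*\rangle+2GDr .
$$
Proposition 4.1 and Lemma D.4 apply to these queries. Theorem 4.2 therefore holds with an additional term $2GDr$, which can be made arbitrarily small.

## C Omitted proofs

### C.1 Proof for Proposition 3.1

The upper bound is Lemma D.3 with a single pool.

For the lower bound, let $P$ be uniform on $\{\pm b_1,\dots,\pm b_d\}$, where $b_1,\dots,b_d$ is the standard basis. The analyst asks $q_t(z)=z$ for $t\le T/2$ and forms $s=\sum_{t\le T/2}y_t$. In the remaining rounds it asks $q_t(z)=\operatorname{sign}(\langle z,s\rangle)\,b_1$. By symmetry, $\mu_t=0$.

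Let $N=\sum_{i\ge2}\langle z_1,z_i\rangle$. Given $S$, the variable $\langle z_1,s\rangle$ is Gaussian with mean $T(1+N)/(2n)$ and variance $\sigma^2T/2$. Hence
$$
\mathbb E\operatorname{sign}\langle z_1,s\rangle=\mathbb E\,\psi(1+N),\qquad \psi(x)=2\Phi\left(\frac{\gamma x}{4\sqrt2}\right)-1,
$$
where $\Phi$ is the standard normal distribution function.

The law of $N$ is symmetric, and $\psi$ is odd and increasing. Therefore
$$
\mathbb E\,\psi(1+N)=\tfrac12\,\mathbb E\big[\psi(N+1)-\psi(N-1)\big]\ge\mathbb P\{N=0\}\,\psi(1).
$$
We have $\mathbb P\{N=0\}\ge(1-1/d)^{n-1}\ge1/e$ and $\psi(1)\ge0.79\,\gamma/(4\sqrt2)$. Their product is at least $\gamma/20$.

By exchangeability, $\mathbb E\langle a_t,b_1\rangle\ge\gamma/20$ for every $t>T/2$. Thus $\mathbb E\|a_t-\mu_t\|^2\ge\gamma^2/400$ in half of the rounds. ∎

### C.2 Proof for Proposition 4.1

We first check the parameters. If $J\ge1$, then $2^{J-1}<\gamma\sqrt n\le\sqrt n/5$, which implies $n\ge2(J+1)$. This inequality also holds when $J=0$. Consequently,
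$$
m\ge1,\qquad m\ge\frac n{4(J+1)},\qquad m_j\ge m,\qquad \gamma_0^2\le\frac1n,\qquad \kappa_j\le1 .
$$

**The property (1).** We use Proposition 1.3 of [26]. It states that an algorithm is $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-private if, for all $p>1$ and all neighboring datasets, the order-$p$ Rényi divergence between its outputs is at most $p\zeta$. Lemma D.1 gives this condition with $\zeta=\gamma^2/2$, because $\gamma_j\le\gamma$ for every pool.

**The property (2).** Define
$$
e_t^j=a_t^j-\mu_t,\qquad A_j=\frac1T\sum_{t=1}^T\mathbb E\|e_t^j\|^2 .
$$
Lemma D.3 gives $A_0\le11/m+8/n\le36/m$. It remains to prove
$$
A_j\le A_{j-1}+\frac{36}m\qquad(1\le j\le J), \tag{8}
$$
since then $\mathrm{Err}(T)=A_J\le36(J+1)/m\le144(J+1)^2/n$.

Fix $j\ge1$. Write $v_t=v_t^j$, $\kappa=\kappa_j$ and $h_t=y_t^{j-1}-y_t^j$. Since $\gamma_{j-1}=\gamma_j/2$,
$$
\nu^2:=\sigma_{j-1}^2+\sigma_j^2\le\frac{80\,T}{m^2\gamma_j^2}. \tag{9}
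$$
Define
$$
\phi(v)=\max_{0\le u\le2}\left\{uv-\tfrac12(u-1)^2\right\}. \tag{10}
$$
Then $\phi(0)=0$, and $\phi'(v)=\min\{2,\max\{0,1+v\}\}$ is $1$-Lipschitz. Let
$$
\Psi_t=\mathbb E\Bigg[\frac1{m_j}\sum_{i\in I_j}\phi(v_t(z_i))-\int v_t\,dP\Bigg],
$$
so that $\Psi_1=0$.

**Part (a): lower bound.** Fix $i\in I_j$ and write $V=v_{T+1}(z_i)$. By (6),
$$
V=\kappa\sum_{t=1}^T\langle q_t(z_i),a_t^{j-1}-a_t^j\rangle+\kappa\sum_{t=1}^T\langle q_t(z_i),\xi_t^{j-1}-\xi_t^j\rangle .
$$
Each summand of the first sum is at most $4$ in absolute value. The second sum is a martingale whose increments have conditional variance at most $\nu^2$. Using (9),
$$
\|V\|_{L^2}\le4\kappa T+\kappa\nu\sqrt T\le m\gamma_j^2+\sqrt5\,\gamma_j\le3n\gamma_j .
$$

Let $R_i$ be the likelihood ratio of Lemma D.2. The function $v_{T+1}$ is determined by the releases, so that lemma gives $\mathbb E\int v_{T+1}\,dP=\mathbb E[R_iV]$. Choosing $u=\min\{R_i,2\}$ in (10) gives
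$$
\phi(V)-R_iV\ge-\tfrac12(R_i-1)^2-|V|\,(R_i-2)_+ .
$$
Take expectations and apply the Cauchy–Schwarz inequality and Lemma D.2:
$$
\mathbb E\,\phi(V)-\mathbb E\int v_{T+1}\,dP\ \ge\ -\gamma_j^2-3n\gamma_j\cdot\frac{\gamma_j}{3n}=-2\gamma_j^2 .
$$
Averaging over $i\in I_j$ yields $\Psi_{T+1}\ge-2\gamma_j^2$.

**Part (b): upper bound.** We have $\phi(v+x)\le\phi(v)+\phi'(v)x+x^2/2$. Apply this with $v=v_t(z_i)$ and $x=\kappa\langle q_t(z_i),h_t\rangle$. Averaged over $I_j$, the linear terms equal $\kappa\langle a_t^j,h_t\rangle$. Meanwhile, $\int v_t\,dP$ increases by $\kappa\langle\mu_t,h_t\rangle$. Therefore
$$
\Psi_{t+1}-\Psi_t\le\kappa\,\mathbb E\langle e_t^j,h_t\rangle+\frac{\kappa^2}{2m_j}\sum_{i\in I_j}\mathbb E\langle q_t(z_i),h_t\rangle^2 .
$$

Given $S$, the earlier releases and the analyst's coins, $h_t$ has law $\mathcal N(e_t^{j-1}-e_t^j,\nu^2I_d)$. Since $\|q_t(z_i)\|\le1$,
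$$
\Psi_{t+1}-\Psi_t\le\kappa\,\mathbb E\langle e_t^j,e_t^{j-1}-e_t^j\rangle+\frac{\kappa^2}2\Big(\mathbb E\|e_t^{j-1}-e_t^j\|^2+\nu^2\Big).
$$
Now use the identity
$$2\langle e_t^j,e_t^{j-1}-e_t^j\rangle=\|e_t^{j-1}\|^2-\|e_t^j\|^2-\|e_t^{j-1}-e_t^j\|^2 .$$
The total coefficient of $\mathbb E\|e_t^{j-1}-e_t^j\|^2$ is $(\kappa^2-\kappa)/2\le0$, so this term can be dropped. Summing over $t$ gives
$$
\Psi_{T+1}\le\frac{\kappa T}2(A_{j-1}-A_j)+\frac{\kappa^2\nu^2T}2 .
$$

Combining parts (a) and (b) with (9), we obtain
$$
A_j-A_{j-1}\le\frac{4\gamma_j^2}{\kappa T}+\kappa\nu^2\le\frac{16}m+\frac{20}m .
$$
This proves (8). ∎

### C.3 Proof for Theorem 4.2

Since $\varepsilon\le1$ and $\delta\le1/n$, the choice (7) satisfies the conditions of Proposition 4.1. Moreover,
$$\frac{\gamma^2}2+\gamma\sqrt{2\ln(1/\delta)}\le\frac{\varepsilon}{50}+\frac{\sqrt2\,\varepsilon}5\le\varepsilon .$$
The output is a function of the releases, so it is $(\varepsilon,\delta)$-private.

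Since $m_J\ge n/2$, we have $\sigma\le8\sqrt T/(n\gamma)$. Hence
$$
\frac{2B}{\sqrt T}\le\frac4{\sqrt n}+\frac{16\sqrt d}{n\gamma}\le\frac{20}{\sqrt n}+\frac{80\sqrt{d\ln(6/\delta)}}{\varepsilon n}. \tag{11}
$$
Also, $\gamma\sqrt n\le\sqrt{\min\{d,n\}}$, so $J\le1+\frac12\log_2\min\{d,n\}$. Proposition 4.1 then gives
$$
\sqrt{\mathrm{Err}(T)}\le\frac{12(J+1)}{\sqrt n}\le\frac{24+6\log_2\min\{d,n\}}{\sqrt n}. \tag{12}
$$
The right-hand sides of (11) and (12) sum to $\mathcal R$, and (3) gives the risk bound.

Each of the $n$ rounds evaluates $g$ once per sample, performs one projection, and uses $\mathcal O(nd)$ further operations. ∎

### C.4 Proof for Theorem 4.4

Privacy follows as in Appendix C.3. For accuracy, we use the weighted averaging argument of [27].

Let $e_t=a_t-\mu_t$ and $r_t=\mathbb E\|w_t-w^*\|^2$. By strong convexity and Young's inequality,
$$
\begin{aligned}
F(w_t)-F(w^*)&\le G\langle\mu_t,w_t-w^*\rangle-\frac\lambda2\|w_t-w^*\|^2\\
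&\le G\langle a_t,w_t-w^*\rangle-\frac\lambda4\|w_t-w^*\|^2+\frac{G^2}\lambda\|e_t\|^2 .
\end{aligned}
$$
The projection is non-expansive, the noise $\xi_t$ is fresh and centered, and $\mathbb E\|y_t\|^2\le B^2$. Expanding $\|w_{t+1}-w^*\|^2$ therefore gives
$$
G\,\mathbb E\langle a_t,w_t-w^*\rangle\le\frac{\lambda(t+1)}8(r_t-r_{t+1})+\frac{2G^2B^2}{\lambda(t+1)} .
$$
Combining the two bounds and multiplying by $t$,
$$
t\,\mathbb E[F(w_t)-F(w^*)]\le\frac\lambda8\big[t(t-1)r_t-t(t+1)r_{t+1}\big]+\frac{2G^2B^2}\lambda+\frac{G^2T}\lambda\,\mathbb E\|e_t\|^2 .
$$
The first term telescopes to a non-positive number. Sum over $t$, divide by $T(T+1)/2$, and apply Jensen's inequality:
$$
\mathbb E F(\hat w)-F(w^*)\le\frac{G^2}\lambda\left(\frac{4B^2}T+2\,\mathrm{Err}(T)\right).
$$
The claim follows from (11) and (12). ∎

### C.5 Proofs for Corollaries 5.1 and 5.2

**Corollary 5.1.** Since $MM^{-1}=I$, the conditional mean of $g(w,(x,\tilde c))$ given $(x,c)$ is $\partial\ell(w;x,c)$. Assumption 2.2 thus holds for the clean risk. Assumption 2.1 holds with constant $\|M^{-1}\|_\infty G$, so Theorem 4.2 applies.

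For uniform noise, $M=(1-\rho)I+\rho U$, where every entry of $U$ equals $1/K$. Then $M^{-1}=(I-\rho U)/(1-\rho)$, which gives the bound on the row sums. ∎

**Corollary 5.2.** By monotonicity, $\langle H(w),w_t-w\rangle\le G\langle\mu_t,w_t-w\rangle$ for every $w\in\mathcal W$. Average over $t$, and apply Lemma D.4 with (11) and (12). ∎

## D Helpful lemmas

Lemmas D.1–D.3 apply to any mechanism of the form (5) with $\sigma_j=4\sqrt T/(m_j\gamma_j)$, whose weight functions take values in $[0,2]$ and are determined by earlier releases. This includes mechanism (4).

We condition on the analyst's coins throughout these three lemmas. Let $Y$ denote the sequence of all releases, and let $\pi_S$ be its density on the dataset $S$.

**Lemma D.1.** Suppose that $S$ and $S'$ differ in one entry, which lies in pool $j$. For every $p>1$,
$$
\mathbb E_{Y\sim\pi_S}\left(\frac{\pi_{S'}(Y)}{\pi_S(Y)}\right)^p\le\exp\left(\frac{p(p-1)\gamma_j^2}2\right).
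$$

*Proof.* Fix the releases before round $t$. This fixes the query and all weight functions. Under $S$ and $S'$, the releases in round $t$ are then Gaussian with the same covariance. Their means differ only in block $j$, by a vector $\Delta$ with $\|\Delta\|\le4/m_j$.

The conditional $p$-th moment of their likelihood ratio is
$$
\exp\left(\frac{p(p-1)\|\Delta\|^2}{2\sigma_j^2}\right)\le\exp\left(\frac{p(p-1)\gamma_j^2}{2T}\right).
$$
Integrating out the rounds from $T$ down to $1$ proves the claim. ∎

**Lemma D.2.** Let $i\in I_j$ and $\gamma_j\le1/5$. Write $S^{i\leftarrow z}$ for $S$ with $z_i$ replaced by $z$, and $S_{-i}$ for $S$ without $z_i$. Define
$$
R_i=\frac{\int\pi_{S^{i\leftarrow z}}(Y)\,dP(z)}{\pi_S(Y)} .
$$
The following hold.

1. If $X(Y,S_{-i},z_i)$ is square-integrable, then $\mathbb E[R_iX(Y,S_{-i},z_i)]=\mathbb E\int X(Y,S_{-i},z)\,dP(z)$.
2. $\mathbb E(R_i-1)^2\le2\gamma_j^2$.
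3. If $\gamma_j^{-2}\ge25\ln(6n)$, then $\|(R_i-2)_+\|_{L^2}\le\gamma_j/(3n)$.

*Proof.* Jensen's inequality and Lemma D.1 give $\mathbb E R_i^p\le\exp(p(p-1)\gamma_j^2/2)$ for every $p>1$.

**(1)** The numerator of $R_i$ is the conditional density of $Y$ given $S_{-i}$. Reweighting the joint law by $R_i$ therefore preserves the law of $(Y,S_{-i})$ and makes $z_i$ an independent draw from $P$.

**(2)** By (1), $\mathbb E R_i=1$. Taking $p=2$ gives $\mathbb E(R_i-1)^2\le e^{\gamma_j^2}-1\le2\gamma_j^2$.

**(3)** Put $x=\gamma_j^{-2}$ and $p=x\ln2\ge2$. Since $(r-2)_+^2\le4(r/2)^p$ for all $r\ge0$,
$$
\mathbb E(R_i-2)_+^2\le4\exp\left(-p\ln2+\frac{p^2}{2x}\right)=4\exp\left(-\frac{x\ln^22}2\right)\le4e^{-0.24x}.
$$
The hypothesis gives $e^{-0.05x}\le1/(6n)$. Also, $e^{-0.07x}\le x^{-1/2}$ for all $x\ge25$. Hence $\|(R_i-2)_+\|_{L^2}\le2e^{-0.12x}\le\gamma_j/(3n)$. ∎

**Lemma D.3.** Suppose that pool $j$ has all weights equal to $1$ and that $\gamma_j\le1/5$. In every round,
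$$\mathbb E\|a_t^j-\mu_t\|^2\le\frac{11}{m_j}+8\gamma_j^2 .$$

*Proof.* Let $\tilde q=q_t-\mu_t$, so that $\|\tilde q\|\le2$ and $\int\tilde q\,dP=0$. Write
$$e=\frac1{m_j}\sum_{i\in I_j}\tilde q(z_i),\qquad e_{-i}=e-\frac{\tilde q(z_i)}{m_j},\qquad b^2=\mathbb E\|e\|^2 .$$

The vector $e_{-i}$ is a function of $(Y,S_{-i})$. By Lemma D.2(1), the variable $X_i=\langle\tilde q(z_i),e_{-i}\rangle$ satisfies $\mathbb E[R_iX_i]=0$. By Lemma D.2(2) and the Cauchy–Schwarz inequality,
$$
\mathbb E X_i=\mathbb E[(1-R_i)X_i]\le2\sqrt2\,\gamma_j\left(b+\frac2{m_j}\right).
$$
Since $b^2=\frac1{m_j}\sum_{i\in I_j}\mathbb E\big[\|\tilde q(z_i)\|^2/m_j+X_i\big]$, we obtain
$$
b^2\le\frac{4+4\sqrt2\,\gamma_j}{m_j}+2\sqrt2\,\gamma_jb\le\frac{11}{2m_j}+\frac{b^2}2+4\gamma_j^2 .
$$
Rearranging proves the claim. ∎

**Lemma D.4.** In the query model of Section 2, let $w_{t+1}=\Pi(w_t-\eta y_t)$, with $\eta$ and $B$ as in (2). For any choice of queries,
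$$
\mathbb E\sup_{w\in\mathcal W}\frac1T\sum_{t=1}^T\langle\mu_t,w_t-w\rangle\le D\left(\frac{2B}{\sqrt T}+\sqrt{\mathrm{Err}(T)}\right).
$$

*Proof.* Write $\mu_t=y_t-\xi_t-(a_t-\mu_t)$ and bound the three contributions separately.

For $y_t$, expanding $\|w_{t+1}-w\|^2$ and summing gives, for all $w\in\mathcal W$,
$$
\sum_{t=1}^T\langle y_t,w_t-w\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|y_t\|^2 .
$$
Since $\mathbb E\|y_t\|^2\le B^2$, the right-hand side has expectation at most $DB\sqrt T$.

For $\xi_t$, we have $\mathbb E\langle\xi_t,w_1-w_t\rangle=0$, so
$$
\mathbb E\sup_{w\in\mathcal W}\sum_{t=1}^T\langle\xi_t,w-w_t\rangle\le D\,\mathbb E\Big\|\sum_{t=1}^T\xi_t\Big\|\le D\sigma\sqrt{dT}\le DB\sqrt T .
$$

The last contribution is at most $D\sum_t\mathbb E\|a_t-\mu_t\|\le DT\sqrt{\mathrm{Err}(T)}$. Adding the three bounds and dividing by $T$ completes the proof. ∎
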